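# Concentration Inequalities for Support Vector Machine Loss and for Log-Linear Cross-Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the true loss of a soft margin support vector machine concentrates near its expectation for every bounded kernel and every data distribution, even when the machine overfits. For $m$ examples and cost parameter $1\le C\le m^{1/4}$, the deviation has an exponential tail at scale $C^{2/3}m^{-1/6}$, and this scale is optimal. Distribution-free concentration thus holds exactly when $C=o(m^{1/4})$, while agreement of training and test loss requires $C=o(1)$. The missing mass and the error of a histogram classifier are the case of a partition kernel. We also prove distribution-free concentration for the cross-entropy of log-linear models with a Gaussian prior, including maximum entropy $n$-gram models. Neither result follows from convexity or stability: concentration already fails for the average of two hinge losses.

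## 1. Introduction

The soft margin support vector machine (Cortes and Vapnik, 1995) is defined by a feature map $\Phi$ with $\|\Phi(x)\|\le1$ and a cost parameter $C$. Given $m$ examples with labels $\pm1$, it returns the minimizer of
$$\frac{\|w\|^2}{2C}+\sum_{i=1}^m\bigl(1-y_i\langle w,\Phi(x_i)\rangle\bigr)_+ .$$
Any intercept is treated as a feature. Let $X$ be the expected hinge loss of the resulting predictor on a new example. This is a random function of the sample.

Suppose that $C=1$ and that $\Phi(x)$ is the indicator vector of the cluster containing $x$. Then $X$ is twice the error of the histogram rule with random tie breaking. If all labels are positive, $X$ is the missing mass. McAllester and Ortiz (2003), following McAllester and Schapire (2000), showed that these two quantities concentrate at scale $m^{-1/2}$ whatever the distribution. Their theorems show that a learner can overfit badly and still have a reproducible loss. Their proofs rely on the clusters being disjoint.

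Here we show that the phenomenon holds for every kernel. For $0\le\varepsilon\le1$, the probability that $X$ is at distance $\varepsilon$ or more from its mean is at most $8e^{-c\varepsilon/\sigma}$, where $c>0$ is an absolute constant and
$$\sigma=\sigma(C,m)=\left(\frac{C(1+C)^3}{m}\right)^{1/6}.$$
We also give a matching lower bound on the scale. For fixed $C$ the worst-case rate is therefore $m^{-1/6}$, so the faster rate for partitions does not extend to general kernels.

A log-linear model assigns to each label a probability proportional to the exponential of a linear score. Examples are logistic regression and maximum entropy language models (Chen and Rosenfeld, 2000). McAllester and Ortiz named the cross-entropy of an $n$-gram model as a likely instance of extreme heterogeneity combined with dependence beyond the reach of negative association. We show that, for bounded features and a fixed Gaussian prior, the cross-entropy has mean deviation $O(m^{-1/6}\ln|\mathcal Y|)$, where $\mathcal Y$ is the label set. The number of features and the way they overlap are unrestricted.

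The motivation of McAllester and Ortiz was a generalization bound that charges for describing a model's structure and charges nothing for its fitted parameters. We obtain a two-sided bound of this kind in which the structure is a kernel.

Later work sharpened the missing mass inequality (Berend and Kontorovich, 2013, Ben-Hamou et al., 2017) and treated unigram log-loss (Drukh and Mansour, 2005) and metric spaces (Maurer, 2022). For general kernels, stability bounds (Bousquet and Elisseeff, 2002, Feldman and Vondrák, 2019, Bousquet et al., 2020) and bounds on the regularized objective (Sridharan et al., 2008) contain a term of order $C$. They do not tend to zero for fixed $C$. Concentration of the risk near a deterministic value is known under Gaussian or curvature assumptions (Chatterjee, 2014, van de Geer and Wainwright, 2017, Kammoun and Alouini, 2020). The closest distribution-free result we know is that of Campi and Garatti (2023), who estimate the probability of a margin violation from the size of a compression set. Their theorem does not assert concentration of the loss, but we use an idea behind it.

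Sections 2 and 3 reduce concentration to a bound on how quickly the loss falls when the true distribution is mixed into the sample. Section 4 gives a lemma on support vectors, and Section 5 shows why general arguments cannot suffice. Sections 6 and 7 prove the upper and lower bounds for support vector machines. Section 8 gives the structure bound, and Section 9 treats cross-entropy.

## 2. The Free Energy Method

Throughout, $A$ and $c$ are positive absolute constants that may change from line to line. For a real random variable $Y$ we write $\|Y\|_q=\mathrm E[|Y|^q]^{1/q}$.

Let $w$ range over a separable Hilbert space. Let $f(w,z)\ge0$ be convex and 1-Lipschitz in $w$, with $f(0,z)\le L$. For a finite measure $\nu$ of total mass $|\nu|$, define
$$J_\nu(w)=\frac{\|w\|^2}{2C}+\int f(w,z)\,d\nu(z),\qquad w(\nu)=\operatorname{argmin}J_\nu,\qquad V(\nu)=\min J_\nu .$$
A sample $S$ consists of IID draws $z_1,\dots,z_m$ from a distribution $D$. We identify samples and points with their counting measures. The true loss is $\ell(w)=\int f(w,z)\,dD$, and the variable of interest is $X=\ell(w(S))$.

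Put $w=w(\nu)$ and $w'=w(\nu+\nu')$. Adding the strong convexity inequalities for the two objectives gives
$$\|w'-w\|^2\le C\int\bigl(f(w,z)-f(w',z)\bigr)\,d\nu' .\tag{1}$$
Evaluating each objective at the minimizer of the other gives
$$\int f(w',z)\,d\nu'\le V(\nu+\nu')-V(\nu)\le\int f(w,z)\,d\nu' .\tag{2}$$
In particular,
$$\|w'-w\|\le C|\nu'|,\qquad \|w(\nu)\|^2\le CL|\nu|,\qquad V(\nu)\le L|\nu| .\tag{3}$$

We now add a multiple of the true distribution to the sample. Define
$$w_t=w(S+tD),\qquad \rho_t=\ell(w_0)-\ell(w_t),\qquad G_t=\frac{V(S+tD)-V(S)}{t}.$$
Formulas (1) and (2) give
$$0\le X-G_t\le\rho_t,\qquad \|w_t-w_0\|^2\le Ct\rho_t .\tag{4}$$

**Lemma 1 (Free energy lemma)** *For $0<t\le m$ and every integer $q\ge2$,*
$$\|G_t-\mathrm E[G_t]\|_q^2\le\frac{Aqm}{t^2}\left(L\sqrt{Ct\,\|\rho_t\|_{q/2}}+q^2C^2\right).$$

Thus $\rho_t$ controls both the fluctuation of $G_t$ and its distance from $X$. The path $s\mapsto w_s$ is Lipschitz, so it has a derivative $\dot w_s$ almost everywhere. Define the *susceptibility* $\chi_s=-\frac{d}{ds}\ell(w_s)$. Using (1), we have
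$$\rho_t=\int_0^t\chi_s\,ds,\qquad \|\dot w_s\|^2\le C\chi_s .\tag{5}$$

In the language of statistical mechanics, $V$ is a zero temperature free energy and $X$ is its derivative in an external field. Deducing concentration of a derivative from that of a free energy is standard in spin glass theory (see Panchenko, 2013). It usually gives a conclusion on average over a perturbation. We need one at $t=0$, and the main task is to prove that $\chi_s$ is of order $1/m$ there and nearby.

## 3. Proof of Lemma 1

We use a consequence of Theorem 2 of Boucheron et al. (2005).

**Lemma 2 (Boucheron, Bousquet, Lugosi and Massart)** *Let $F$ be a function of independent variables $z_1,\dots,z_m$. Let $F_i'$ be its value when $z_i$ is replaced by an independent copy $z_i'$, and let $Q=\sum_i\mathrm E[(F-F_i')^2\mid z_1,\dots,z_m]$. Then $\|F-\mathrm E[F]\|_q^2\le11q\|Q\|_{q/2}$ for $q\ge2$.*

Take $F=tG_t$. Put $r=\|w_t-w_0\|$ and $g(z)=|f(w_t,z)-f(w_0,z)|$, so that $g\le r$. By (2) and (3), for every $z$ the increment
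$$V(S-z_i+z+sD)-V(S-z_i+sD)$$
is within $2C$ of $f(w_s,z)$. Hence $|F-F_i'|\le g(z_i)+g(z_i')+8C$, and
$$Q\le3\sum_ig(z_i)^2+3m\int g^2\,dD+192\,mC^2 .\tag{6}$$
Since the loss is nonnegative, (3) gives
$$\sum_ig(z_i)^2\le r\sum_i\bigl(f(w_0,z_i)+f(w_t,z_i)\bigr)\le3Lmr .$$

For the integral in (6), put $Y_s=\int(f(w_s,z)-qC)_+\,dD$. We have $g^2\le2q^2C^2+2r(g-qC)_+$, and $g$ is at most the larger of the two losses. Therefore
$$\int g^2\,dD\le2q^2C^2+2r(Y_0+Y_t).$$
Extend $S$ to $S^+$ by $q$ more draws. This moves the minimizer by at most $qC$, so
$$\mathrm E[Y_s^q]\le\mathrm E\Bigl[\prod_{j=1}^qf\bigl(w(S^++sD),z_{m+j}\bigr)\Bigr].$$
By exchangeability, we may average the product over all $q$-element subsets of $S^+$. Maclaurin's inequality bounds that average by the $q$th power of the mean of the $m+q$ losses. For $s\le m$ this mean is at most $2L$, by (3). Thus $\|Y_s\|_q\le2L$.

Cauchy–Schwarz and (6) now give $\|Q\|_{q/2}\le Am(L\|r\|_q+q^2C^2)$. By (4), $\|r\|_q^2\le Ct\|\rho_t\|_{q/2}$. Lemma 2 completes the proof. ∎

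## 4. Support Vectors

For support vector machines we write $z=y\Phi(x)$. Then $D$ is an arbitrary distribution on the unit ball, $f(w,z)=(1-\langle w,z\rangle)_+$, and $L=1$.

The next lemma takes the place of negative association. It says that a sum over the support vectors deviates no more, up to a constant, than a sum over a region fixed in advance. The conditioning argument is the spatial Markov property of hull operators (see Last and Molchanov, 2022). The comparison of sample sizes uses the same binomial ratios as Campi and Garatti (2023).

**Lemma 3** *Fix a finite measure $\nu$ on the unit ball. Define*
$$Z(S)=\{z:\langle w(S+\nu),z\rangle\le1\},\qquad \zeta=\sum_{i:\,z_i\in Z(S)}z_i-m\int_{Z(S)}z\,dD .$$
*Then $\mathrm E[\|\zeta\|^{2q}]^{1/q}\le Aqm$ for all $q\ge1$.*

**Proof** The loss of a point outside $Z(S)$ vanishes near the minimizer. Adding or deleting such points therefore does not change the minimizer.

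Call a tuple $U$ *closed* if all its members lie in $Z(U)$. The set of indices $i$ with $z_i\in Z(S)$ equals a given set $I$ exactly when the subsample $S_I$ is closed and the other points lie outside $Z(S_I)$. In that case $Z(S)=Z(S_I)$. So, given $I$ and $S_I$, the other points are IID from $D$ conditioned on the complement of $Z(S)$.

Let $k=|I|$ and $p=D(Z(S))$. Let $\bar z$ be the mean of that conditional distribution, or zero if $p=1$. Then
$$\zeta=\sum_{i=1}^m(z_i-\mathrm E[z])-\sum_{i\notin I}(z_i-\bar z)+(k-mp)\bar z .$$
The first sum has expected norm at most $\sqrt m$. By McDiarmid's inequality its norm has a sub-Gaussian tail at scale $\sqrt m$. The same holds conditionally for the second sum. It remains to prove such a tail for $k-mp$.

Keep $\nu$ fixed and consider a sample of size $n$. Its support vectors, in order of appearance, have density $\binom nk(1-p)^{n-k}$ with respect to $D^k$ on closed $k$-tuples. Hence, under sample size $m$, the likelihood ratio
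$$\Lambda_n=\frac{\binom nk(1-p)^{n-k}}{\binom mk(1-p)^{m-k}}$$
has expectation at most one. We take it to be zero when $k>n$.

Let $1\le j\le m/2$ be an integer. If $k-mp\ge2j$, then
$$\Lambda_{m+j}=\prod_{i=1}^j\left(1+\frac{k-(m+i)p}{m+i-k}\right)\ge(1+j/m)^j .$$
If $mp-k\ge2j$, then $k\le m-2j$, so $p<1$ almost surely, and
$$\Lambda_{m-j}=\prod_{i=0}^{j-1}\left(1+\frac{(m-i)p-k}{(m-i)(1-p)}\right)\ge(1+j/m)^j .$$
Markov's inequality gives $P(|k-mp|\ge2j)\le2e^{-j^2/(2m)}$. Integrating the three tails proves the lemma. ∎

## 5. The Hinge Loss: Inadequacy of Convexity and Stability

Replacing one example changes $X$ by at most $2C$. McDiarmid's inequality therefore gives only a deviation of order $C\sqrt m$. Comparison with the training loss also fails. For the missing mass of a uniform distribution on a very large set, with $C\le1$, the training loss is near $1-C$ and the true loss is near $1$.

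In fact no argument based only on convexity, the Lipschitz condition and stability can work. Replace the hinge by
$$\phi(h)=\tfrac12(-h)_++\tfrac12(1-h)_+ ,$$
and take $C=1$. Let $e_0,e_1,\dots$ be orthonormal. With probability $1/2$ let $z=e_0+e_j$, where $j$ is uniform on $\{1,\dots,m^3\}$. Otherwise let $z=-e_0$. Scaling these vectors into the unit ball only changes $C$ to $2$.

Let $N_1$ and $N_2$ count the two kinds of example. With probability tending to one, no index $j$ repeats. The coordinate $h=\langle w,e_0\rangle$ then minimizes
$$h^2/2+N_1\psi(h)+N_2\phi(-h),\qquad \psi(h)=\min_a\bigl(a^2/2+\phi(h+a)\bigr).$$
Here $\psi'(h)=h$ on $[-1,-1/2]$, and $\psi'(h)=-1/2$ on $[-1/2,1/2]$. If $N_2<N_1\le2N_2$, the minimizer is $h=0$. If $N_1<N_2\le2N_1$, it is $h=-N_2/(2N_1+2)$, which tends to $-1/2$.

The true loss is $(\phi(h)+\phi(-h))/2+o(1)$. It is therefore near $1/2$ or near $5/8$, each with probability tending to $1/2$.

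## 6. A Support Vector Machine Result

The hinge differs from $\phi$ in having only one nonzero slope. Its gradient is determined by the region in Lemma 3, and this yields a bound on the susceptibility.

Let $Z_s$ and $\zeta_s$ be the region and vector of Lemma 3 for $\nu=sD$. For each $z$, the Lipschitz function $s\mapsto\langle w_s,z\rangle$ has derivative zero almost everywhere on the set where it equals one. So, for almost every $s$,
$$\frac{d}{ds}f(w_s,z)=-\langle\dot w_s,z\rangle\,\mathbf 1[z\in Z_s].$$
Summing over the sample, and integrating over $D$ by Fubini's theorem, gives
$$m\frac{d}{ds}\ell(w_s)=\frac{d}{ds}\sum_if(w_s,z_i)+\langle\dot w_s,\zeta_s\rangle .\tag{7}$$

Next, $J_S(w_s)$ is nondecreasing in $s$. Indeed, for $s<s'$, optimality of $w_s$ and (1) give
$$J_S(w_{s'})-J_S(w_s)\ge s\bigl(\ell(w_s)-\ell(w_{s'})\bigr)\ge0 .$$
Thus the first term on the right of (7) is at least $-\langle w_s,\dot w_s\rangle/C$. For $s\le m$, formulas (3) and (5) now give
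$$m\chi_s\le\|\dot w_s\|\left(\frac{\|w_s\|}{C}+\|\zeta_s\|\right)\le\sqrt{\chi_s}\left(\sqrt{2m}+\sqrt C\,\|\zeta_s\|\right).$$
Hence $\chi_s\le4/m+2C\|\zeta_s\|^2/m^2$. Lemma 3 and Minkowski's inequality yield the estimate we need.

**Lemma 4** *For the hinge loss, $0<t\le m$ and $q\ge1$, we have $\|\rho_t\|_q\le Aq(1+C)t/m$.*

Choose $t=m\sigma/(1+C)$. This is at most $m$, and the definition of $\sigma$ gives
$$\frac{m}{t^2}\sqrt{Ct\sigma}=\sigma^2,\qquad \frac{mC^2}{t^2}\le\sigma^4 .$$
Lemma 4 gives $\|\rho_t\|_q\le Aq\sigma$. Lemma 1 then gives $\|G_t-\mathrm E[G_t]\|_q^2\le A(q^{3/2}\sigma^2+q^3\sigma^4)$. Combining these with (4) proves the first part of our main result.

**Theorem 5** *Let $X$ be the true hinge loss of the support vector machine. For every distribution on the unit ball, every $m\ge1$, every $C>0$ and every integer $q\ge2$,*
$$\|X-\mathrm E[X]\|_q\le A\bigl(q\sigma+q^{3/2}\sigma^2\bigr).\tag{8}$$
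*For $0\le\varepsilon\le1$,*
$$P\bigl(|X-\mathrm E[X]|\ge\varepsilon\bigr)\le8e^{-c\varepsilon/\sigma}.\tag{9}$$

To obtain (9), put $q=\lfloor c\varepsilon/\sigma\rfloor$ with $c\le1$ small. If $q<2$, the right side of (9) exceeds one. Otherwise $q\sigma^2\le1$, so the right side of (8) is at most $\varepsilon/e$. Markov's inequality then bounds the probability by $e^{-q}$. ∎

## 7. A Matching Lower Bound

**Theorem 6** *For $m\ge A$ and $C\ge A/\sqrt m$, there is a finitely supported distribution on the unit ball such that, for every real $a$,*
$$P\bigl(|X-a|\ge c\min(\sigma,1)\bigr)\ge1/10 .$$

The construction is a missing mass problem with a few examples of large loss added. These examples push the weights of all rare words up or down together.

**Proof** Multiplying all examples by $\lambda$ is equivalent to multiplying $C$ by $\lambda^2$. It therefore suffices to treat $A/\sqrt m\le C\le cm^{1/4}$ using vectors of norm at most 21. For general $C$, use that construction with parameter $C'=\min(C/441,cm^{1/4})$ and multiply the vectors by $\sqrt{C'/C}$. Note that $\sigma(C',m)$ is of the same order as $\min(\sigma(C,m),1)$.

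Define
$$d=\lceil4m\min(1,C)\rceil,\qquad b=(25C^2m)^{1/3},\qquad p=\frac1{16b},\qquad W=\frac{\sqrt d}{10}.$$
Then $C\sqrt{mp}=b/20$, and $b/\sqrt d$ is of the same order as $\sigma$. With suitable constants in the range of $C$ and $m$, we have $560\le b\le\sqrt d/50$ and $d\le5m\min(1,C)$. It follows that $mp\ge\sqrt m$.

Give each of $e_1,\dots,e_d$ probability $1/(2d)$, and let $n_j$ be the count of $e_j$. Define
$$M(\gamma)=\frac1d\sum_{j=1}^d(1-\gamma-Cn_j)_+,\qquad \mu=\mathrm E[M(0)],$$
$$u=\frac1{\sqrt d}\sum_{j=1}^de_j,\qquad \theta=\sqrt d\,(1-\mu).$$
Give probability $1/2-p$ to $e_0/W$. Give probability $p/2$ to each of
$$z_\pm=\pm\left(u-\frac\theta We_0\right)-\frac bWe_0 .$$
All these vectors have norm at most 21. Let $N_0,N_+,N_-$ be the counts of the last three, and put $N=N_+-N_-$.

The function $M$ is 1-Lipschitz. At most $m\min(1,2C)\le d/2$ coordinates have $Cn_j\ge1/2$, so $M$ has slope at most $-1/2$ on $[-1/2,1/2]$. Replacing one example changes $M(0)$ by at most $1/(4m)$, so its variance is at most $1/(16m)$. By Chebyshev's inequality, for large $m$ the following all hold with probability at least $0.95$:
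$$|N|\le10\sqrt{mp},\qquad |M(0)-\mu|\le\frac7{\sqrt d},\qquad N_++N_-\le2mp,\qquad N_0\ge\frac m4 .\tag{10}$$

Assume (10), and put $\gamma=CN/\sqrt d$. Then $|\gamma|\le b/(2\sqrt d)\le1/100$. We claim that the solution is
$$w=We_0+\sum_{j=1}^d\min(1,\gamma+Cn_j)\,e_j .$$
No example has margin above one. So it suffices to write $w=C\sum_i\alpha_iz_i$ with $\alpha_i\in[0,1]$, and with $\alpha_i=1$ whenever the margin is below one.

First,
$$|\langle w,u\rangle-\theta|=\sqrt d\,|\mu-M(\gamma)|\le7+b/2\le b .$$
Thus $z_+$ and $z_-$ have nonpositive margins and receive coefficient one. Together their copies contribute $\gamma$ to each coordinate $j\ge1$. The copies of $e_j$ supply the rest of that coordinate with admissible coefficients. Finally, the copies of $e_0/W$ have margin one, and their coefficients must sum to
$$W^2/C+N\theta+(N_++N_-)b .$$
Since $|N|\theta\le|\gamma|d/C\le W^2/C\le m/20$, this number lies between $0$ and $m/10+m/8\le N_0$. The claim follows.

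On the event (10) we therefore have
$$X=M(\gamma)/2+p(1+b).$$
By the Berry–Esseen theorem, each of the events $N\ge\sqrt{mp}$ and $N\le-\sqrt{mp}$ has probability at least $0.15$ for large $m$. On the first, together with (10),
$$M(\gamma)\le\mu+\frac7{\sqrt d}-\frac b{40\sqrt d}\le\mu-\frac b{80\sqrt d}.$$
On the second, similarly, $M(\gamma)\ge\mu+b/(80\sqrt d)$. So $X$ falls in each of two sets at distance $b/(80\sqrt d)$ from one another with probability at least $1/10$. ∎

Theorems 5 and 6 together locate the threshold for concentration.

**Corollary 7** *Let the cost parameter be $C_m$ at sample size $m$. Then $X-\mathrm E[X]\to0$ in probability, uniformly over kernels bounded by one and over distributions, if and only if $C_m=o(m^{1/4})$.*

## 8. A Bound in Terms of Structure

Consider a countable family of feature maps $T$ into unit balls, with prefix code lengths $|T|$. A tree structure is one example, with one coordinate for each leaf. Take $C=1$. Smaller values can be absorbed into $T$.

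Let $\ell(T(S))$ be the true loss of the machine trained on the whole sample. Split $S$ into a part $S'$ and a part $B$ of size $k=\lfloor m^{3/4}\rfloor$. Let $\hat\ell(T,S)$ be the average loss on $B$ of the machine trained on $S'$.

**Theorem 8** *Let $m\ge16$ and $0<\delta<1$, and put $K_T=|T|+\ln(e/\delta)$. With probability at least $1-\delta$, every $T$ with $K_T\le m^{1/6}$ satisfies*
$$\bigl|\ell(T(S))-\hat\ell(T,S)\bigr|\le A\sqrt{\frac{K_T}{m^{1/4}}}.$$

In particular, one may select a kernel by validation and then retrain on all the data, however much the selected machine overfits.

**Proof** Fix $T$, and abbreviate $K=K_T$ and $\hat\ell=\hat\ell(T,S)$. Consider the path $v_s=w(S'+sB)$ for $0\le s\le1$. By (1),
$$\int_0^1\|\dot v_s\|^2\,ds\le\sum_{z\in B}f(v_0,z)=k\hat\ell .$$
Also $0\le J_{S'}(v_1)-J_{S'}(v_0)\le k\hat\ell$ and $\|v_s\|\le\sqrt m$. Hence the total loss on $S'$ changes by at most $k\hat\ell+\sqrt{mk\hat\ell}$ between the endpoints.

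Formula (7) holds for this path and the sample $S'$, with $\zeta_s$ defined using $\nu=sB$. Integrating it gives
$$(m-k)\,|\ell(v_1)-\ell(v_0)|\le k\hat\ell+\sqrt{k\hat\ell}\left(\sqrt m+\Bigl(\int_0^1\|\zeta_s\|^2ds\Bigr)^{1/2}\right).\tag{11}$$

Each of the next three bounds fails with probability at most $e^{-K}/3$.

First, Lemma 3, applied conditionally on $B$ with $q=\lceil K\rceil+2$, gives $\int_0^1\|\zeta_s\|^2ds\le AKm$.

Second, $f(v_0,z)\le f(w(S'+z),z)+1$, so exchangeability and (3) give $\mathrm E[\ell(v_0)]\le2$. Since $K\le m^{1/6}$, formula (8) gives $\ell(v_0)\le A$.

Third, given $S'$, the losses of $v_0$ on $B$ are independent and lie in $[0,2\sqrt m]$. Bernstein's inequality gives
$$|\hat\ell-\ell(v_0)|\le A\left(\sqrt{K\sqrt m\,\ell(v_0)/k}+K\sqrt m/k\right).$$

When all three hold, $|\hat\ell-\ell(v_0)|\le A\sqrt K\,m^{-1/8}$ and $\hat\ell\le A$. Formula (11) then bounds $|\ell(v_1)-\ell(v_0)|$ by $A\sqrt K\,m^{-1/8}$ as well. The Kraft inequality and a union bound finish the proof. ∎

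## 9. Log-Linear Cross-Entropy

Let $\mathcal Y$ be a finite set of at least two labels. Assume that the features satisfy $\|\Phi(x,y)-\Phi(x,y')\|\le1$ for all $x,y,y'$. For $z=(x,y)$, define
$$P_w(y\mid x)=\frac{e^{\langle w,\Phi(x,y)\rangle}}{\sum_{y'}e^{\langle w,\Phi(x,y')\rangle}},\qquad f(w,z)=-\ln P_w(y\mid x).$$
Section 2 applies with $L=\ln|\mathcal Y|$. The vector $w(S)$ is the usual estimate under a Gaussian prior of variance $C$, and $X$ is its cross-entropy.

A maximum entropy $n$-gram model trained on IID pairs of a history and a word has this form. If the indicator features of order $k$ have prior variance $\tau_k$, rescaling gives $C=2\sum_k\tau_k$. The order may be unbounded provided this sum is finite.

In this section $A_C$ denotes a constant depending only on $C$.

**Theorem 9** *For every such feature map and every distribution,*
$$\mathrm E\bigl[\,|X-\mathrm E[X]|\,\bigr]\le A_C\,\frac{\ln|\mathcal Y|}{m^{1/6}}.$$

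Every example now affects the solution, so Lemma 3 is unavailable. We show instead that one example has a bounded total effect on the leave-one-out gradients of the others. Each of those gradients involves a different Hessian. The next lemma supplies one envelope for all of them.

**Lemma 10** *In finite dimension, let $H=I/C+\sum_la_lv_lv_l^\top$ be a finite sum with $a_l>0$ and $\|v_l\|\le1$. Let $B\ge1$, and let $\eta_l>0$ satisfy $\sum_la_l\eta_l\le B$. There are numbers $\pi_l>0$ with $\sum_la_l\pi_l\le2B$ that have the following property. Whenever*
$$H'=H+\sum_la_l\epsilon_lv_lv_l^\top\succeq H/B,\qquad \sum_la_l\epsilon_l^2\le B,$$
*and $\langle v_l,H^{-1}g\rangle^2\le\eta_l$ for all $l$, we have*
$$\langle v_l,H'^{-1}g\rangle^2\le A_{B,C}\,\pi_l\quad\text{for all }l,$$
*where $A_{B,C}$ depends only on $B$ and $C$.*

**Proof** Put $b_{lk}=\langle v_l,H^{-1}v_k\rangle$. For every vector $v$,
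$$\sum_la_l\langle v_l,H^{-1}v\rangle^2\le\langle v,H^{-1}v\rangle\le C\|v\|^2 .\tag{12}$$
So the positive operator $(\Gamma\pi)_l=\sum_kb_{lk}^2a_k\pi_k$ has norm at most $C$ for the norm $\sum_la_l|\pi_l|$. Define
$$\pi=\sum_{n\ge0}(2C)^{-n}\Gamma^n\eta .$$
Then $\pi\ge\eta$, $\Gamma\pi\le2C\pi$, and $\sum_la_l\pi_l\le2B$.

Now put
$$h_l=\frac{\langle v_l,H'^{-1}g\rangle}{\sqrt{\pi_l}},\qquad u_l=\epsilon_l\sqrt{a_l}\,h_l,\qquad R_{lk}=b_{lk}\sqrt{\frac{a_k\pi_k}{\pi_l}}.$$
Define $h_l^0$ in the same way with $H$ in place of $H'$, and put $u_l^0=\epsilon_l\sqrt{a_l}\,h_l^0$. Then $|h_l^0|\le1$ and $\|u^0\|^2\le B$. Every row of $R$ has squared norm at most $2C$.

The resolvent identity gives $h=h^0-Ru$. Therefore $(I+M)u=u^0$, where $M_{lk}=\epsilon_l\sqrt{a_l}R_{lk}$. The Frobenius norm satisfies $\|M\|_F^2\le2BC$.

The matrix $M$ is diagonally similar to $(\epsilon_la_lb_{lk})$. Its nonzero eigenvalues are thus those of $H^{-1}(H'-H)$, which are real and at least $1/B-1$. Carleman's inequality (Dunford and Schwartz, 1963, Section XI.6) states that, if $M$ has eigenvalues $\lambda_i\ne-1$, then
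$$\|(I+M)^{-1}\|\prod_i\bigl|(1+\lambda_i)e^{-\lambda_i}\bigr|\le e^{(1+\|M\|_F^2)/2}.$$
Here $\lambda_i-\ln(1+\lambda_i)\le B\lambda_i^2$ and $\sum_i\lambda_i^2\le\|M\|_F^2$. So $\|u\|$ is bounded in terms of $B$ and $C$. Finally, $|h_l|\le1+\sqrt{2C}\,\|u\|$. ∎

To prove Theorem 9 we may assume that $D$ has finite support, and hence that the dimension is finite. Indeed, the loss depends on $z$ only through the tuple $(\Phi(x,y')-\Phi(x,y))_{y'}$. Approximate this tuple pointwise by functions taking finitely many of its values. The minimizers converge by strong convexity, and the corresponding variables $X$ converge boundedly.

Fix $0\le s\le m$, and put $\nu=S+sD$. Write
$$w=w(\nu),\qquad w^i=w(\nu-z_i),\qquad w^{ij}=w(\nu-z_i-z_j).$$
Let $f_i=f(\cdot,z_i)$ and $H=\nabla^2J_\nu(w)$.

**Lemma 11** *For every sample and every $j$,*
$$\sum_{i\ne j}\|\nabla f_i(w^i)-\nabla f_i(w^{ij})\|^2\le A_C .$$

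**Proof** The Hessian of the loss is the covariance of the features under the Gibbs distribution $P_w(\cdot\mid x)$. With $v_{yy'}=\Phi(x,y)-\Phi(x,y')$, it equals
$$\tfrac12\sum_{y,y'}P_w(y\mid x)P_w(y'\mid x)\,v_{yy'}v_{yy'}^\top\preceq I .$$
So $H$ has the form in Lemma 10. An index $l$ consists of an ordered pair of labels together with either a sample index or an atom of $sD$.

Suppose $\|w'-w\|\le2C$. The ratio $r(y)=P_{w'}(y\mid x)/P_w(y\mid x)$ lies in $[e^{-2C},e^{2C}]$. The Hessians at $w'$ and $w$ therefore agree within a factor $e^{4C}$, as in Bach (2010). Under $P_w$ the ratio has mean one, and
$$|r(y)-r(y')|\le e^{2C}|\langle w'-w,v_{yy'}\rangle| .$$
For independent labels $y,y'$ drawn from $P_w(\cdot\mid x)$, it follows that
$$\mathrm E\bigl[(r(y)r(y')-1)^2\bigr]=(1+\operatorname{Var}r)^2-1\le A_C\bigl\langle w'-w,\nabla^2f(w,z)(w'-w)\bigr\rangle .\tag{13}$$

If $w'$ is $w^i$ or $w^{ij}$, then $\|w'-w\|\le2C$ and $\|\nabla J_\nu(w')\|\le2$. Since $\nabla J_\nu(w)=0$,
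$$e^{-4C}\langle w'-w,H(w'-w)\rangle\le\langle\nabla J_\nu(w'),w'-w\rangle\le4C .\tag{14}$$
By convexity, the resulting bound on the quadratic form holds along the segment from $w^i$ to $w^{ij}$.

Let $H'$ be the average Hessian of $J_{\nu-z_i-z_j}$ on that segment. The two stationarity conditions give
$$H'(w^{ij}-w^i)=\nabla f_j(w^i).$$
Write $H'=H+\sum_la_l\epsilon_lv_lv_l^\top$. For indices belonging to $z_i$ or $z_j$ we have $\epsilon_l=-1$, and these indices have total weight at most one. For the others, $\epsilon_l$ is the average of $r(y)r(y')-1$ on the segment. Jensen's inequality, (13) and (14) give $\sum_la_l\epsilon_l^2\le A_C$. The two deleted Hessians sum to at most $2I$, and $1+2C\le e^{4C}$, so also $H'\succeq e^{-4C}H$.

The gradient $\nabla f_j(w^i)$ is an average of the vectors $\Phi(x_j,y)-\Phi(x_j,y_j)$. By Jensen's inequality,
$$\langle v_l,H^{-1}\nabla f_j(w^i)\rangle^2\le e^{2C}\sum_yP_w(y\mid x_j)\bigl\langle v_l,H^{-1}(\Phi(x_j,y)-\Phi(x_j,y_j))\bigr\rangle^2 .$$
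Let $\eta_l$ be the right side, increased slightly if necessary to make it positive. It does not depend on $i$, and (12) gives $\sum_la_l\eta_l\le A_C$.

Lemma 10 now supplies a single $\pi$ such that $\langle v_l,w^{ij}-w^i\rangle^2\le A_C\pi_l$ for all $i$ and $l$. The average Hessian of $f_i$ on the segment is bounded by both $I$ and $e^{4C}\nabla^2f_i(w)$. Therefore
$$\|\nabla f_i(w^i)-\nabla f_i(w^{ij})\|^2\le A_C\sum_{l\text{ belonging to }z_i}a_l\pi_l .$$
Summing over $i$ proves the lemma. ∎

We can now bound the susceptibility. Differentiating the stationarity condition in $s$ gives $\chi_s=\|\nabla\ell(w)\|_*^2$, where $\|g\|_*^2=\langle g,H^{-1}g\rangle\le C\|g\|^2$. Put $\xi_i=\nabla f_i(w^i)-\nabla\ell(w^i)$. The stationarity condition itself can be written
$$-(m+s)\nabla\ell(w)=\frac wC+\sum_i\bigl(\nabla f_i(w)-\nabla f_i(w^i)\bigr)+\sum_i\xi_i+\sum_i\bigl(\nabla\ell(w^i)-\nabla\ell(w)\bigr).\tag{15}$$
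We bound the four terms in turn.

For the first, (3) gives $\|w/C\|_*^2\le2Lm$.

For the second, Hessian comparison and $\|w-w^i\|\le C$ show that its inner product with any $u$ is at most
$$A_C\sum_i\langle u,\nabla^2f_i(w)u\rangle^{1/2}\le A_C\sqrt{m\langle u,Hu\rangle}.$$
Its squared $*$-norm is thus at most $A_Cm$.

For the third we use the leave-two-out device of Rogers and Wagner (1978). For $i\ne j$, put $\xi_i^j=\nabla f_i(w^{ij})-\nabla\ell(w^{ij})$. Both $\xi_i$ and $\xi_i^j$ have mean zero over $z_i$, and $\xi_i^j$ does not involve $z_j$. Hence
$$\mathrm E\langle\xi_i,\xi_j\rangle=\mathrm E\langle\xi_i-\xi_i^j,\xi_j-\xi_j^i\rangle\le\mathrm E\|\nabla f_i(w^i)-\nabla f_i(w^{ij})\|^2\le A_C/m .$$
The first inequality uses Cauchy–Schwarz, symmetry, and the fact that centering reduces a second moment. The second uses Lemma 11 and symmetry. Since $\|\xi_i\|\le2$, we obtain $\mathrm E\|\sum_i\xi_i\|^2\le A_Cm$.

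For the fourth, let $z$ be a new example. Jensen's inequality and Lemma 11, applied to the sample $S+z$, give
$$\mathrm E\|\nabla\ell(w^i)-\nabla\ell(w)\|^2\le\mathrm E\|\nabla f(w^i,z)-\nabla f(w,z)\|^2\le A_C/m .$$
The fourth term therefore has mean squared norm at most $A_Cm$.

Formula (15) now gives $\mathrm E[\chi_s]\le A_CL/m$, and so $\mathrm E[\rho_t]\le A_CLt/m$. Take $t=m^{5/6}$. Lemma 1 with $q=2$ gives $\operatorname{Var}(G_t)\le A_CL^{3/2}m^{-1/3}$. By (4), and since $L\ge\ln2$,
$$\mathrm E\bigl[\,|X-\mathrm E[X]|\,\bigr]\le2\,\mathrm E[\rho_t]+\sqrt{\operatorname{Var}(G_t)}\le A_CLm^{-1/6}.$$
This proves Theorem 9. ∎

## 10. Conclusions and Future Work

The concentration of histogram rule error is an instance of a property shared by all support vector machines. Their true loss is reproducible throughout the range $C=o(m^{1/4})$, far beyond the range $C=o(1)$ in which the training loss predicts it. For fixed $C$, the cross-entropy of a log-linear model is reproducible as well.

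The theorems concern the loss being optimized, and they cannot be extended to classification error. In one dimension, let $z=1$ with probability $1/3$ and $z=-1/2$ otherwise. The sign of $w(S)$ is the sign of $\sum_iz_i$. The classification error is then $1/3$ or $2/3$, each with probability tending to $1/2$.

Several quantitative questions remain open. The scale in (9) is optimal, but the exponent may grow faster than linearly in $\varepsilon/\sigma$. For cross-entropy we have proved neither an exponential tail nor a lower bound, and our constant is doubly exponential in $C$. The rate in Theorem 8 is probably not the best possible. Finally, Section 5 and Theorem 5 show that very similar losses can behave in opposite ways. It would be useful to characterize the convex losses for which distribution-free concentration holds.

## References

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

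A. Ben-Hamou, S. Boucheron, and M. I. Ohannessian. Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. *Bernoulli*, 23:249–287, 2017.

D. Berend and A. Kontorovich. On the concentration of the missing mass. *Electronic Communications in Probability*, 18(3):1–7, 2013.

S. Boucheron, O. Bousquet, G. Lugosi, and P. Massart. Moment inequalities for functions of independent random variables. *Annals of Probability*, 33:514–560, 2005.

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *Conference on Learning Theory*, 2020.

M. C. Campi and S. Garatti. Compression, generalization and learning. *Journal of Machine Learning Research*, 24:1–74, 2023.

S. Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 42:2340–2381, 2014.

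S. F. Chen and R. Rosenfeld. A survey of smoothing techniques for ME models. *IEEE Transactions on Speech and Audio Processing*, 8:37–50, 2000.

C. Cortes and V. Vapnik. Support-vector networks. *Machine Learning*, 20:273–297, 1995.

E. Drukh and Y. Mansour. Concentration bounds for unigram language models. *Journal of Machine Learning Research*, 6:1231–1264, 2005.

N. Dunford and J. T. Schwartz. *Linear Operators, Part II*. Interscience, 1963.

V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *Conference on Learning Theory*, 2019.

A. Kammoun and M.-S. Alouini. On the precise error analysis of support vector machines. arXiv:2003.12972, 2020.

G. Last and I. Molchanov. Poisson hulls. arXiv:2212.02150, 2022.

A. Maurer. Concentration of the missing mass in metric spaces. arXiv:2206.02012, 2022.

D. McAllester and L. Ortiz. Concentration inequalities for the missing mass and for histogram rule error. *Journal of Machine Learning Research*, 4:895–911, 2003.

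D. McAllester and R. Schapire. On the convergence rate of Good-Turing estimators. In *Conference on Computational Learning Theory*, pages 1–6, 2000.

D. Panchenko. *The Sherrington-Kirkpatrick Model*. Springer, 2013.

W. H. Rogers and T. J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics*, 6:506–514, 1978.

K. Sridharan, S. Shalev-Shwartz, and N. Srebro. Fast rates for regularized objectives. In *Advances in Neural Information Processing Systems*, 2008.

S. van de Geer and M. J. Wainwright. On concentration for (regularized) empirical risk minimization. *Sankhya A*, 79:159–200, 2017.
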